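# Convex differential inclusions of arbitrary order with state constraints: optimal arcs are analytic outside a countable set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of convex differential inclusions (DFIs) of arbitrary order with endpoint and state constraints. The constraints are analytic, may depend on time, and are convex in the state and affine in the highest derivative. We prove that such a problem has an optimal arc that is real analytic outside a closed countable set. The Cantor–Bendixson height of this set is bounded in terms of the order and the dimension alone. No constraint qualification, Legendre condition, strict convexity or genericity is assumed. The main step shows that, outside a set of this kind, an adjoint arc of bounded variation in the Euler–Lagrange inclusion can be replaced locally by an analytic one. Applications are given to DFIs with curved velocity sets and to continuous linear programs with variable coefficients.

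## 1. Introduction

We consider the following problem, labelled (P):

$$\text{minimize } f(\mathbf x(0),\mathbf x(T))+\int_0^T\ell\big(t,\mathbf x(t),x^{(k)}(t)\big)\,dt, \tag{1}$$

$$x^{(k)}(t)\in F(\mathbf x(t),t)\quad\text{a.e. } t\in[0,T], \tag{2}$$

$$(\mathbf x(0),\mathbf x(T))\in S,\qquad \mathbf x(t)\in X(t)\quad\forall t\in[0,T]. \tag{3}$$

Here $x(t)\in\mathbb R^n$, and $\mathbf x=(x,x',\dots,x^{(k-1)})$ takes values in $\mathbb R^N$, $N=nk$. An arc is feasible if $\mathbf x$ is absolutely continuous and (2), (3) hold. The function $f$ and the set $S$ are arbitrary. We use three hypotheses.

**(H1)** The relations $v\in F(\mathbf x,t)$, $\mathbf x\in X(t)$ are given by finitely many inequalities
$$\gamma_i(t,\mathbf x)+\langle e_i(t),v\rangle\le0,$$
with $e_i=0$ for the state constraints. The functions $\gamma_i,e_i$ are continuous, and real analytic for $0<t<T$. Each $\gamma_i(t,\cdot)$ is convex on $\mathbb R^N$.

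**(H2)** The function $\ell$ is finite, continuous and subanalytic, and $\ell(t,\cdot)$ is convex.

**(H3)** For every $t$ and $\beta$, the set $\{c:\beta\in\partial\ell(t,c)\}$ is a polyhedron, possibly empty.

Hypothesis (H3) holds for $\ell=0$, for convex costs that are analytic, strictly convex or piecewise linear-quadratic, and for Euclidean norms of affine functions. It is preserved under sums.

Mahmudov [13] studies the Mayer problem with $F$ and $X$ depending on $(x,t)$. He proves that an Euler–Lagrange inclusion with transversality conditions is sufficient for optimality, and he formulates a dual problem over absolutely continuous adjoint arcs. To apply such conditions, one needs to know what optimal and adjoint arcs look like. With state constraints, adjoint arcs are in general only of bounded variation [18], and the multipliers may degenerate [1]. The examples of Fuller (see [24]) and Robbins [16], both of them convex, have infinitely many junction times. We ask whether anything worse can occur, such as a Cantor set of junctions.

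Finitely many junctions are known to suffice in special classes. These include linear-quadratic problems with control constraints only (Brunovský [6]) and certain continuous linear programs with constant matrices (Pullan [15], Shindin and Weiss [19]). In the second-order theory of state constraints, finiteness is usually assumed [4].

For analytic single-input systems without state constraints, Sussmann [20] obtains controls that are analytic on an open dense set. Boarotto and Sigalotti [3] prove that the singular set has finite height for *generic* single-input control-affine systems, again without state constraints; see also [2]. The closest result for convex problems that we know is due to Lokutsievskii [12]. He proves that the control has at most countably many discontinuities in a class of autonomous nilpotent convex problems without state constraints. Contacts with higher-order state constraints in particular time-optimal problems are analysed in [11, 23].

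We show that under (H1)–(H3) some optimal arc has only finitely iterated accumulations of junctions. The paper is arranged as follows.

In *Section 2* we pass to first-order form and collect the required facts on subanalytic sets.

In *Section 3* we prove that the Euler–Lagrange inclusion has local analytic solutions outside a set of height at most $2N+2$. We use Rockafellar's monotonicity of $\langle x-\bar x,p-\bar p\rangle$ along extremals [17] and stratifications of the kind used in [6, 20]. The new ingredient is a parity argument in the spirit of Borsuk's theorem. It shows that this monotone quantity is constant for a suitably chosen analytic comparison extremal.

In *Section 4* we prove the main result, Theorem 4.1. The need for a constraint qualification is removed by facial reduction, an idea of Borwein and Wolkowicz [5], and by a theorem of the alternative over a skew field of differential operators.

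In *Section 5* we treat arbitrary subanalytic convex velocity sets, assuming that a multiplier exists, and then continuous linear programs.

We do not claim that the height bounds are sharp. We also do not know whether Theorem 4.1 extends to curved velocity sets without the additional assumptions of Section 5.

## 2. Necessary facts and preliminaries

Taking $\mathbf x$ as the state and adding the linear equations that link its components, we obtain a first-order problem that satisfies the same hypotheses. Until Section 5, except in the statement of Theorem 4.1, $x$ denotes this state in $\mathbb R^N$. Throughout, $J$ is an open interval, $\ell$ satisfies (H2), and $\mathcal N_C$ is the normal cone of a convex set $C$. Gradients and subdifferentials are taken in $c=(x,v)$.

**Definition 2.1** An *analytic family* on $J$ is a uniformly bounded family of sets
$$C(t)=\{(x,v):g_i(t,x,v)\le0,\ i=1,\dots,m\},\qquad g_i=\gamma_i(t,x)+\langle e_i(t),v\rangle,$$
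where $\gamma_i,e_i$ are analytic and $\gamma_i(t,\cdot)$ is convex. We write $a_i=\nabla_x\gamma_i$ and $L(t,\cdot)=\ell(t,\cdot)+\delta_{C(t)}$, where $\delta_C$ is the indicator function.

A *trajectory* is a Lipschitz arc with $(x,x')\in C(t)$ a.e. It is a *minimizer* if on every compact subinterval it minimizes $\int\ell$ among trajectories with the same end values. By compactness, a trajectory has a *lift*: a Borel function $c(t)=(x(t),v(t))$ that belongs to $C(t)$ for every $t$, with $v=x'$ a.e.

**Definition 2.2** Let $x$ be a trajectory and let $p$ be locally of bounded variation. We call $(x,p)$ an *extremal pair* for $(C,\ell)$ if
$$(dp,\;p\,dt)=\beta(t)\,dt+\sum_i\big(a_i(t,x(t)),e_i(t)\big)\,d\lambda_i \tag{4}$$
for some lift $c$, some measurable $\beta(t)=(\beta_1,\beta_2)\in\partial\ell(t,c(t))$, and some Radon measures $\lambda_i\ge0$ concentrated on $\{t:g_i(t,c(t))=0\}$.

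This is the Euler–Lagrange inclusion with measure multipliers.

**Lemma 2.1** *Let $(x,p)$ be an extremal pair. Let $\bar x,\bar p$ be $C^1$ arcs with $(\bar p',\bar p)\in\partial L(t,\bar x,\bar x')$ for all $t$. Then $Q=\langle x-\bar x,p-\bar p\rangle$ is nondecreasing. On any open interval where $Q$ is constant,*
$$(\bar p'(t),\bar p(t))\in\partial L(t,x(t),x'(t))\quad\text{a.e.} \tag{5}$$

**Proof.** Put $\bar c=(\bar x,\bar x')$. By (4), the singular part of $dQ$ is $\sum_i\langle c-\bar c,\nabla g_i(t,c)\rangle\,d\lambda_i^s$, which is nonnegative by convexity. The density of the absolutely continuous part is $\langle c-\bar c,(p',p)-(\bar p',\bar p)\rangle$, and $(p',p)\in\partial L(t,c)$ a.e. This density is the sum of the two nonnegative numbers
$$L(t,\bar c)-L(t,c)-\langle(p',p),\bar c-c\rangle,\qquad L(t,c)-L(t,\bar c)-\langle(\bar p',\bar p),c-\bar c\rangle .$$
Vanishing of the second one gives (5). □

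**Definition 2.3** For a relatively closed set $\Sigma$, let $\Sigma^{(0)}=\Sigma$, and let $\Sigma^{(r+1)}$ be the set of non-isolated points of $\Sigma^{(r)}$. We say that $\Sigma$ has *height at most $r$* if $\Sigma^{(r)}=\varnothing$. A statement holds *locally outside height $r$* if the times having no neighbourhood on which it holds form a set of height at most $r$.

Sets of finite height are countable, and height can be checked locally. Heights also add. If $\Sigma_1$ has height at most $r_1$, and $\Sigma$ has height at most $r_2$ near every point outside $\Sigma_1$, then $\Sigma^{(r_2)}\subset\Sigma_1$. Hence $\Sigma$ has height at most $r_1+r_2$.

We say *definable* for globally subanalytic. Our data are definable on compact boxes. All arguments below are local in time and involve bounded $(x,v)$, so we may treat the data as definable. We use the following standard facts [21, 22].

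- Definability is preserved by first-order formulas, and definable set-valued maps have definable selections. Definable subsets of $\mathbb R$ are finite unions of points and intervals. The finite sets in a definable family have bounded cardinality.
- A definable set splits into finitely many analytic cells, compatible with given definable subsets, on which given definable maps are analytic. A cell on which the first coordinate $t$ is not constant has a definable analytic chart $(t,\xi)$. The frontier of a nonempty definable set has smaller dimension than the set.
- (Hardt's theorem.) A continuous definable map is a trivial bundle over each piece of a finite definable partition of the target, compatibly with finitely many definable subsets.
- Compact definable sets are triangulable. In a small ball about a point, finitely many definable sets are simultaneously homeomorphic to cones, by a map preserving the distance to that point.

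Call a property of manifolds *generic* if every cell, after removal of a definable set of smaller dimension, is a finite disjoint union of open definable subsets with that property. For a generic property, a definable set $Z$ of dimension at most $d_0$ has a filtration
$$\varnothing=Z_{-1}\subset Z_0\subset\dots\subset Z_{d_0}=Z$$
by relatively closed definable sets with $\dim Z_d\le d$. Each $Z_d\setminus Z_{d-1}$ is a finite disjoint union of manifolds with the property, called *strata*, which are open in $Z_d$. To construct $Z_{d-1}$, split $Z_d$ into cells. Then take the closure of the union of the smaller cells, the removed sets and the frontiers.

**Lemma 2.2** *Let $\zeta:J\to Z$ have one-sided limits in $Z$, and let $\Sigma\subset J$ be closed. Suppose there is no strictly monotone sequence $t_j\in\Sigma$, convergent in $J$, for which points $\zeta_j\in\{\zeta(t_j-),\zeta(t_j+)\}$ and their limit all lie in one stratum. Then $\Sigma$ has height at most $d_0+1$.*

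**Proof.** Let $d(t)$ be the least $d$ such that $Z_d$ contains one of $\zeta(t\pm)$. Suppose that $t_0$ is an accumulation point of $\{t\in\Sigma:d(t)\le d\}$. Then one of $\zeta(t_0\pm)$ is the limit of corresponding points $\zeta_j\in Z_d$. The strata of $Z_d\setminus Z_{d-1}$ are open in $Z_d$, so the hypothesis puts this limit in $Z_{d-1}$. By induction, $d(t)\le d_0-r$ on $\Sigma^{(r)}$. □

## 3. Analytic solutions of the Euler–Lagrange inclusion

**Theorem 3.1** *Let $(x,p)$ be an extremal pair for $(C,\ell)$, and let $G\subset\mathbb R^N$ be an open set containing all values $p(t\pm)$. Then, locally outside height $2N+2$, there is an analytic $G$-valued arc $\bar p$ satisfying (5).*

The proof rests on a topological lemma. We write $B_r$ for a closed ball of radius $r$.

**Lemma 3.1** *Let $O\subset\mathbb R\times\mathbb R^e$ be open and definable. Let $q(t,\xi,\eta)$ be a continuous definable function, defined whenever $(t,\xi),(t,\eta)\in O$, with*
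$$q(t,\xi,\eta)=q(t,\eta,\xi),\qquad q(t,\xi,\xi)=0.$$
*Outside a definable set of dimension at most $e$, every $o_0=(t_0,\xi_0)\in O$ has the following property. For every small $r>0$ there is $\varepsilon>0$ such that, if $o_1,o_2$ are within $\varepsilon$ of $o_0$ and $\phi:B_{2r}(\xi_0)\to\mathbb R^e$ is continuous and within $\varepsilon$ of the identity, then*
$$q(o_2,\eta)\le0\le q(o_1,\phi(\eta))\quad\text{for some }\eta\in B_{2r}(\xi_0). \tag{6}$$

**Proof.** Apply Hardt's theorem to $(t,\xi,\eta)\mapsto(t,\xi)$, compatibly with the sign of $q$. For $o_0$ outside a set of dimension at most $e$, we obtain a trivialization $(o,\eta)\mapsto(o,h_o(\eta))$ over a neighbourhood of $o_0$, with
$$h_{o_0}=\mathrm{id},\qquad \operatorname{sign}q(o,h_o(\eta))=\operatorname{sign}q(o_0,\eta).$$
Put
$$A_r=\{\eta\in B_r(\xi_0):q(o_0,\eta)\le0\},\qquad A_r^-=\{\eta\in B_r(\xi_0):q(o_0,\eta)<0\},$$
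$$\Omega_r=\{q<0\}\cap B_r(t_0,\xi_0,\xi_0).$$
For small radii, the conic structure shows that $A_r$ is contractible. It also shows that the inclusions among the $A_r^-$, and those among the $\Omega_r$, are homotopy equivalences.

The images of $B_r(o_0)\times B_r(\xi_0)$ under the trivialization form a second neighbourhood basis at $(t_0,\xi_0,\xi_0)$. They meet $\{q<0\}$ in copies of $B_r(o_0)\times A_r^-$. Interleaving the two bases shows that $A_r^-$ and $\Omega_r$ have the same homology.

By Hardt's theorem applied to $q$, the set $\Omega_r$ deformation retracts onto its compact subset $\{q\le-\delta\}$ for small $\delta>0$. The exchange of $\xi$ and $\eta$ maps this subset to itself and has no fixed point there. By the Lefschetz fixed point theorem, the subset does not have the rational homology of a point. Hence either $A_r^-$ and $A_{3r}^-$ are empty, or there is a reduced cycle $\Gamma$ in $A_r^-$ that does not bound in $A_{3r}^-$. In the second case, fix $\Gamma$.

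Suppose that (6) fails. For small $\varepsilon$, the map $\psi=h_{o_1}^{-1}\circ\phi\circ h_{o_2}$ is defined on $B_r(\xi_0)$ and is uniformly close to the identity. It maps the nonempty set $A_r$ into $A_{3r}^-$, which rules out the first case.

In the second case $\Gamma$ bounds in $A_r$, so $\psi(\Gamma)$ bounds in $A_{3r}^-$. The support of $\Gamma$ is compact, and $q(o_0,\cdot)<0$ on it. For small $\varepsilon$, the straight-line homotopy from $\Gamma$ to $\psi(\Gamma)$ therefore stays in $A_{3r}^-$. So $\Gamma$ bounds in $A_{3r}^-$, a contradiction. □

**Proof of Theorem 3.1.** Let $\Sigma$ be the set of times near which no such $\bar p$ exists. Put $\zeta(t)=(t,x(t),p(t))$.

*Step 1: the stratification.* Let $\mathcal M(t,x,p)$ be the set of $(v,w)$ such that $(x,v)\in C(t)$ and
$$(w,p)\in\partial\ell(t,x,v)+\operatorname{cone}\{(a_i,e_i):g_i(t,x,v)=0\}.$$
For $I\subset\{1,\dots,m\}$, put
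$$E_I(t,x)=\Big\{\sum_{i\in I}\kappa_ia_i(t,x):\ \kappa_i\in\mathbb R,\ \sum_{i\in I}\kappa_ie_i(t)=0\Big\}.$$
Let $\Pi_I(t,x)$ be the orthogonal projection onto $E_I(t,x)^\perp$.

We stratify the space of $(t,x,p)$, with $x$ in a large cube, subject to two requirements. First, on each stratum the maps $\Pi_I$ are analytic, and the maps
$$\pi(t,x,p)=(t,x),\qquad \pi_I(t,x,p)=(t,x,\Pi_I(t,x)p)$$
have constant rank. Second, each stratum is of one of two kinds.

- A *transversal* stratum has no tangent vector $(1,v,w)$ with $(v,w)\in\mathcal M$.
- An *invariant* stratum carries an analytic field of such tangent vectors. In a chart $(t,\xi)$, all its points have the property of Lemma 3.1 for
$$q(t,\xi,\eta)=\langle x(t,\xi)-x(t,\eta),\,p(t,\xi)-p(t,\eta)\rangle .$$

These requirements are generic, by definable selection, cell decomposition and Lemma 3.1.

By Lemma 2.2, it suffices to exclude a strictly monotone sequence $t_j\to t_0$ in $\Sigma$ whose one-sided values $\zeta_j=(t_j,x_j,p_j)$ and limit $\zeta_0=(t_0,x_0,p_0)$ lie in one stratum $Y$. We take $t_j>t_0$; the other case differs only in signs.

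*Step 2: $Y$ is not invariant.* Suppose it is. The integral curves $(\bar x,\bar p)$ of its field are analytic and satisfy the hypothesis of Lemma 2.1. Near $\zeta_0$ they have $\bar p\in G$.

Apply Lemma 3.1 with small $r$ and large $j$. Take $o_2=\zeta_j$ and $o_1=\zeta_{j+2}$, and let $\phi$ be the flow from time $t_j$ back to time $t_{j+2}$. By (6), there is an integral curve for which the function $Q$ of Lemma 2.1 has a nonnegative one-sided value at $t_{j+2}$ and a nonpositive one at $t_j$. Since $Q$ is nondecreasing, it vanishes on $(t_{j+2},t_j)$. Thus (5) holds there, which contradicts $t_{j+1}\in\Sigma$.

It remains to show that $Y$ is not transversal.

*Step 3: averaging.* Let $h_j=t_j-t_0$. Let $J_j$ be $(t_0,t_j)$ or $(t_0,t_j]$, according to the side from which $\zeta_j$ is taken. Put $m_{ij}=\lambda_i(J_j)$, so that $m_{ij}\to0$.

Let $v_j$ and $\beta^j$ be the means of $x'$ and $\beta$ on $J_j$. They are bounded, so we may assume that $v_j\to v_0$ and $\beta^j\to\beta^0$. Write $a_i^0,e_i^0$ for the values at $(t_0,x_0)$. Since $x$ is Lipschitz, integration of (4) gives
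$$p_j-p_0=h_j\beta_1^0+\sum_im_{ij}a_i^0+o(h_j),\qquad h_jp_0=h_j\beta_2^0+\sum_im_{ij}e_i^0+o(h_j). \tag{7}$$

Let $s_{ij}\ge0$ be the mean of $-g_i(t,x,x')$ on $J_j$. As $g_i$ is affine in $v$, we have $-g_i(t,x(t),v_j)=s_{ij}+O(h_j)$ on $J_j$. In particular $s_{ij}\to-g_i(t_0,x_0,v_0)$, and so $(x_0,v_0)\in C(t_0)$. Define
$$b_j(t)=\ell(t,x(t),v_j)-\ell(t,c(t))-\langle\beta_2(t),v_j-v(t)\rangle\ge0 .$$

Multiply the second component of (4) by $v(t)-v_j$ and integrate over $J_j$. The left side equals $\int_{J_j}\langle p-p_0,v-v_j\rangle dt=o(h_j)$. Using $g_i(t,c(t))=0$ for $\lambda_i$-a.e. $t$, we get
$$o(h_j)=\int_{J_j}b_j\,dt+\int_{J_j}\big[\ell(t,c(t))-\ell(t,x(t),v_j)\big]dt+\sum_is_{ij}m_{ij}.$$
The middle term is at least $-o(h_j)$, by Jensen's inequality and continuity. Hence the other two terms are $o(h_j)$.

The vector $\beta(t)$ is a $b_j(t)$-subgradient of $\ell(t,\cdot)$ at $(x(t),v_j)$. Averaging the corresponding inequalities and passing to the limit, we obtain
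$$\beta^0\in\partial\ell(t_0,x_0,v_0),\qquad m_{ij}=o(h_j)\ \text{ for } i\notin I_0:=\{i:g_i(t_0,x_0,v_0)=0\}. \tag{8}$$

*Step 4: a tangent vector.* The ratios $m_{ij}/h_j$ may be unbounded, so we first factor out the directions in which this can happen. Let $\mathcal T$ be the tangent space of $Y$ at $\zeta_0$. Consider the cone
$$\mathcal K=\Big\{\kappa\in\mathbb R^m_+:\ \operatorname{supp}\kappa\subset I_0,\ \ \sum\kappa_ie_i^0=0,\ \ \Big(0,0,\sum\kappa_ia_i^0\Big)\in\mathcal T\Big\}.$$
Choose $\kappa^*\in\mathcal K$ with the largest support $I$. Put $E=E_I(t_0,x_0)$ and $\delta_j=h_j+\sum_{i\notin I}m_{ij}$.

By (7), $\sum_{i\in I}m_{ij}e_i^0=O(\delta_j)$. So we can subtract from $(m_{ij})_{i\in I}$ a solution of $\sum_{i\in I}\kappa_ie_i^0=0$ and leave a remainder $\hat m_{ij}=O(\delta_j)$. For $i\notin I$ put $\hat m_{ij}=m_{ij}$. The first equation in (7) now shows that $\operatorname{dist}(p_j-p_0,E)=O(\delta_j)$.

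The map $\pi$ has constant rank on $Y$, and $\Pi_I$ is analytic on $Y$ and depends only on $(t,x)$. Hence $\Pi_I(t_j,x_j)-\Pi_I(t_0,x_0)=O(h_j)$, and therefore $\pi_I(\zeta_j)-\pi_I(\zeta_0)=O(\delta_j)$.

By the constant rank theorem, there are $\zeta_j'\in Y$ with $\pi_I(\zeta_j')=\pi_I(\zeta_j)$ and $\zeta_j'-\zeta_0=O(\delta_j)$. The vector $\zeta_j'-\zeta_0$ is within $O(\delta_j^2)$ of $\mathcal T$. Moreover $\zeta_j-\zeta_j'=(0,0,u_j)$, where $u_j\in E_I(t_j,x_j)$ and $u_j\to0$. Thus $\operatorname{dist}(u_j,E)=o(h_j)$, and
$$\operatorname{dist}\big(\zeta_j-\zeta_0,\ \mathcal T+\{(0,0)\}\times E\big)=o(\delta_j). \tag{9}$$

Pass to a subsequence with $h_j/\delta_j\to\theta$ and $\hat m_{ij}/\delta_j\to\kappa_i$. Then $\kappa_i\ge0$ for $i\notin I$, and $\theta+\sum_{i\notin I}\kappa_i=1$. By (8), $\kappa_i=0$ for $i\notin I_0$. Divide (7) and (9) by $\delta_j$, pass to the limit, and absorb the component in $E$ into the coefficients $\kappa_i$, $i\in I$. This gives
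$$\theta p_0=\theta\beta_2^0+\sum\kappa_ie_i^0,\qquad \Big(\theta,\ \theta v_0,\ \theta\beta_1^0+\sum\kappa_ia_i^0\Big)\in\mathcal T. \tag{10}$$

Adding a large multiple of $\kappa^*$ preserves (10) and makes $\kappa\ge0$. If $\theta=0$, then $\kappa\in\mathcal K$ has a positive entry outside $I$, contrary to the choice of $I$. So $\theta>0$. Dividing (10) by $\theta$ and using (8), we see that $Y$ is not transversal. □

## 4. Regularity of optimal arcs without constraint qualification

**Theorem 4.1** *Assume (H1)–(H3). If (P) has an optimal arc with bounded $k$-th derivative, then it has an optimal arc with the same endpoint data that is real analytic outside a closed set $\Sigma\subset[0,T]$ of height at most $6(nk+2)^2$. In particular, $\Sigma$ is countable.*

In the next four statements, $x$ is a trajectory of an analytic family $C$, and $\dim C(t)\le d$ for all $t$. We call $C$ *reducible* on an interval if $(x,x')$ satisfies additional linear equations there, with analytic coefficients, that cut $C(t)$ down to dimension less than $d$.

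A family is in *normal form* if
$$C(t)=\{(x,v):H(t)(v-A(t)x-b(t))=0,\ \ g_i(t,x,v)\le0\ \ \forall i\} \tag{11}$$
with analytic data, and the following conditions hold.

- $H$ has full row rank, and the columns of an analytic matrix $B$ form a basis of $\ker H$.
- There is an analytic selection $c^\circ(t)\in C(t)$ that is *strict*, meaning that all $g_i$ are negative at it.
- The system $y'=Ay+Bu$ is controllable on every subinterval.

In (4), the equations in (11) count as pairs of inequalities. A family in normal form is Hausdorff continuous, because its graph is closed and its strict points are dense.

**Lemma 4.1** *Locally outside height $1$, either $C$ is reducible, or an analytic substitution $x=P(t)y+r(t)$, with $P(t)$ injective, brings it to normal form.*

**Proof.** We discard finitely many times at each step. The affine hull of the projection of $C(t)$ to the $x$-space then has a local analytic parametrization $P(t)y+r(t)$. Every trajectory satisfies
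$$(x,x')=(Py+r,\ P'y+Py'+r').$$
If $C(t)$ is not contained in the affine subspace described by the right side, then $C$ is reducible. Otherwise we take $(y,y')$ as new variables. This preserves the form of the constraints, as well as (H2) and (H3), and does not increase $N$.

The projection of $C(t)$ now has interior points, so the affine hull of $C(t)$ is given by equations as in (11). If some $g_i(t,\cdot)$ vanishes on $C(t)$, then by analyticity it vanishes on the affine hull, and we omit it. The remaining $g_i$ are negative on the relative interior of $C(t)$. A definable selection supplies $c^\circ$.

If controllability fails, there is a nonzero analytic solution of $\pi'=-A^*\pi$ with $B^*\pi=0$. Then $\langle\pi,x\rangle'=\langle\pi,b\rangle$. So $x$ satisfies a nontrivial linear equation with analytic coefficients, and $C$ is reducible. □

We call $x$ *nondegenerate* on an interval if there is $p$ such that either $(x,p)$ is an extremal pair for $(C,\ell)$, or $(x,p)$ is an extremal pair for $(C,0)$ and $p(t\pm)$ never vanishes.

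**Lemma 4.2** *Let $C$ be in normal form and let $x$ be a minimizer. Let $y^\pm$ be $C^1$ trajectories on $[s_1,s_3]$, strict on $(s_1,s_3)$, with $y^+(s_1)=x(s_1)$ and $y^-(s_3)=x(s_3)$. Then $x$ is nondegenerate on $(\tau_0,\tau_1)$ whenever $s_1<\tau_0<\tau_1<s_3$.*

**Proof.** We use coordinates $(y,u)$ on the affine hull of $C(t)$, where $v=Ay+b+Bu$. Integrals are over $[\tau_0,\tau_1]$.

In the space of continuous triples $(y,u,r)$ on $[\tau_0,\tau_1]$, let $\mathcal O$ consist of those for which $(y(t),v(t))$ is strict and $r(t)>\ell(t,y(t),v(t))$ for all $t$. This set is nonempty, open and convex. Let $\mathcal S$ be the convex set of triples with $y'=v$ such that, for some $\theta^\pm\in[0,1]$,
$$y(\tau_0)=\big(x+\theta^+(y^+-x)\big)(\tau_0),\qquad y(\tau_1)=\big(x+\theta^-(y^--x)\big)(\tau_1),$$
$$\int r\,dt+K(\theta^++\theta^-)\le\int\ell(t,x,x')\,dt .$$
Here $K$ bounds the excess cost over $x$ of $y^+$ on $[s_1,\tau_0]$ and of $y^-$ on $[\tau_1,s_3]$. By controllability, all values of $\theta^\pm$ occur.

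The two sets are disjoint. Indeed, a common element, extended by $x+\theta^\pm(y^\pm-x)$, would be cheaper than $x$ on $[s_1,s_3]$. Hence some nonzero triple of measures $(\sigma_1,\sigma_2,\sigma_3)$ defines a functional whose supremum on $\mathcal O$ is at most its infimum on $\mathcal S$.

Boundedness below on $\mathcal S$ gives $\sigma_3=-\lambda_0\,dt$ with $\lambda_0\ge0$, and we may take $\lambda_0\in\{0,1\}$. It also shows that $(\sigma_1,\sigma_2)$ annihilates the solutions of $y'=Ay+Bu$ that vanish at both ends. On solutions with $y(\tau_0)=0$, it therefore acts as $\langle\pi_1,y(\tau_1)\rangle$ for some vector $\pi_1$. Solve
$$dp+A^*p\,dt=\sigma_1,\qquad p(\tau_1+)=\pi_1 .$$
Integration by parts then gives $\sigma_2=B^*p\,dt$.

Put $\varphi^\pm=\langle p,y^\pm-x\rangle$ and
$$\Lambda(y,v)=\int\langle y,dp\rangle+\int\big(\langle p,v\rangle-\lambda_0\ell(t,y,v)\big)dt .$$
After integration by parts, the separation inequality reads
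$$\Lambda(y,v)\le\Lambda(x,x')+\theta^-\varphi^-(\tau_1+)-\theta^+\varphi^+(\tau_0-)+\lambda_0K(\theta^++\theta^-). \tag{12}$$
It holds for all $\theta^\pm\in[0,1]$ and all continuous selections $(y,v)$ of $C$. By Lusin's theorem and projection onto $C(t)$, it extends to Borel selections.

Take $\theta^\pm=0$. A lift $c$ of $x$ maximizes $\Lambda$ over Borel selections, so it maximizes the integrand pointwise. Thus, for some measurable $\beta\in\partial\ell(t,c)$, the measure $(dp,p\,dt)-\lambda_0\beta\,dt$ has a density $\nu(t)\in\mathcal N_{C(t)}(c(t))$ with respect to $dt+|dp|$.

Since $C(t)$ has a strict point, $\nu$ is a combination of the gradients of the equations and of the active $g_i$, the latter with coefficients $\kappa_i\ge0$. The coefficients can be chosen measurably. They are $O(|\nu|)$, because
$$\sum\kappa_i|g_i(t,c^\circ)|\le\langle\nu,c-c^\circ\rangle$$
and $H$ has full rank. This gives (4) for $(C,\lambda_0\ell)$.

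Finally, let $\lambda_0=0$. By (12), $\varphi^+(\tau_0-)\le0\le\varphi^-(\tau_1+)$. Both $\varphi^\pm$ are nonincreasing. Since $y^\pm$ are strict, $d\varphi^\pm$ vanishes on a Borel set only if $(\sigma_1,\sigma_2)$ does.

Suppose that a one-sided value of $p$ at an interior time is zero. Then $\varphi^+$ is constant up to that one-sided point and $\varphi^-$ is constant from it on. So $(\sigma_1,\sigma_2)=0$, a contradiction. □

**Lemma 4.3** *Let $C$ be in normal form and let $x$ be a minimizer. Locally outside height $N+2$, either $C$ is reducible or $x$ is nondegenerate.*

**Proof.** *Step 1: an algebraic alternative.* Let $Y$ be a cell in $(t,x)$-space carrying a definable analytic tangent field $(1,v(t,x))$ with $(x,v(t,x))\in C(t)$. Suppose that the set $I$ of active indices along this field is constant. Let $\partial$ be differentiation along the field.

Consider the Boolean algebra of definable subsets of $Y$ modulo sets of smaller dimension, and fix an ultrafilter in it. Definable functions, identified when they agree on a member of the ultrafilter, form an ordered field $\mathbb K$ with derivation $\partial$.

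Let $\mathbb K[D]$ be the ring of differential operators, with $Da=aD+\partial a$. Order it by the sign of the leading coefficient. It is a left and right Ore domain, and the order of an Ore domain extends to its skew field of fractions [7, 10].

Introduce the rows $M_i=a_i^*+e_i^*D$, $i\in I$, and the matrix $M_0=H(D-A)$. Gaussian and Fourier–Motzkin elimination are valid over an ordered skew field. They show that one of the following holds:

(a) there are $\mu_i\ge0$, not all zero, and a row $\mu_0$ with $\mu_0M_0+\sum_{i\in I}\mu_iM_i=0$;

(b) there is a column $\Xi$ with $M_0\Xi=0$ and $M_i\Xi>0$ for all $i\in I$.

Clear denominators by a positive factor, on the left in (a) and on the right in (b). All entries are then differential operators. On some open member of the ultrafilter their coefficients are analytic, the identities hold, and the positive operators have everywhere positive leading coefficients.

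The space of ultrafilters is compact, so finitely many such open sets cover $Y$ up to a set of smaller dimension. The same construction applies with time reversed.

We can therefore stratify $(t,x)$-space so that each stratum is of one of two kinds. A stratum of the first kind has no tangent vector $(1,v)$ with $(x,v)\in C(t)$. A stratum of the second kind carries a field as above, together with one of (a), (b) for each direction of time.

*Step 2: use of the alternative.* Let $\Sigma$ be the exceptional set of the lemma. By Lemma 2.2, it suffices to exclude a strictly monotone sequence $t_j\in\Sigma$ such that the points $(t_j,x(t_j))$ and their limit lie in one stratum $Y$. A limit of difference quotients of $x$ gives an admissible tangent vector, so $Y$ is of the second kind.

Choose three terms $s_1<s_2<s_3$ far out in the sequence. The integral curves through $(s_1,x(s_1))$ and $(s_3,x(s_3))$ then exist in $Y$ on a neighbourhood of $[s_1,s_3]$. Let $\bar x$ be the first of them. Along $\bar x$, the operators of Step 1 become ordinary differential operators.

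If $R$ has order $r$ and leading coefficient $c_r>0$, then as $K\to\infty$, uniformly on $(s_1,s_3)$,
$$R(t-s_1)^K=K^r(t-s_1)^{K-r}\big(c_r+O(1/K)\big),$$
$$R^*(s_3-t)^K=K^r(s_3-t)^{K-r}\big(c_r+O(1/K)\big), \tag{13}$$
where $R^*$ is the formal adjoint.

In case (a), put $\delta=\bar x-x$ for $t\ge s_1$ and $\delta=0$ for $t<s_1$. This function is Lipschitz. We have $M_0\delta=0$, and $M_i\delta\ge0$ by convexity. Hence $\sum_{i\in I}\mu_i(M_i\delta)=0$ in the sense of distributions. Test this identity with $(s_3-t)_+^K$ for large $K$. By (13), $M_i\delta=0$ on $(s_1,s_3)$ whenever $\mu_i\ne0$.

For such $i$, the pair $(x,x')$ lies in the hyperplane $\langle\nabla g_i(t,\bar c),c-\bar c\rangle=0$, where $\bar c=(\bar x,\bar x')$. This hyperplane does not contain $c^\circ$. So $C$ is reducible near $s_2$.

In case (b), put $\delta=\Xi(t-s_1)^K$. For large $K$, (13) gives $M_i\delta\ge\alpha(t-s_1)^K$ with some $\alpha>0$, while $|\delta|^2=O((t-s_1)^K)$. The arc $y^+=\bar x-\varepsilon\delta$ satisfies the equations in (11), and for $i\in I$
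$$g_i\big(t,y^+,(y^+)'\big)=-\varepsilon M_i\delta+O(\varepsilon^2|\delta|^2).$$
For small $\varepsilon>0$, it is a trajectory that starts at $x(s_1)$ and is strict on $(s_1,s_3]$.

Reversing time, we obtain either reducibility near $s_2$ or an arc $y^-$ as in Lemma 4.2. If both $y^+$ and $y^-$ exist, then $x$ is nondegenerate near $s_2$. Every case contradicts $s_2\in\Sigma$. □

**Proposition 4.1** *Let $\ell$ satisfy (H3) and let $x$ be a minimizer. Locally outside height $3N+6$, one of the following holds:*

*(i) $C$ is reducible;*

*(ii) $x$ is a trajectory of an analytic family $C'\subset C$ such that $\ell(t,\cdot)$ is affine on $C'(t)$ and every trajectory of $C'$ is a minimizer for $(C,\ell)$.*

**Proof.** Apply Lemma 4.1, Lemma 4.3 and Theorem 3.1 in turn. Locally outside height $1+(N+2)+(2N+2)$, either (i) holds, or $C$ is in normal form and (5) holds with an analytic $\bar p$. In the latter case, either the cost in (5) is $\ell$, or the cost is $0$ and $\bar p\ne0$. We now discard one more discrete set.

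If the cost is $0$, then $(x,x')$ maximizes $\langle(\bar p',\bar p),\cdot\rangle$ over $C(t)$. This functional is constant on $C(t)$ only if $\bar p'=-A^*\bar p$ and $B^*\bar p=0$ at $t$. By controllability and analyticity, such times are isolated. The maximum value is definable, hence analytic off a discrete set. This gives (i).

If the cost is $\ell$, let $C'(t)$ be the set of maximizers of $\langle(\bar p',\bar p),\cdot\rangle-\ell(t,\cdot)$ over $C(t)$, and let $\omega(t)$ be the maximum. By (5), $x$ is a trajectory of $C'$. Every trajectory $y$ of $C$ satisfies
$$\ell(t,y,y')\ge\frac{d}{dt}\langle\bar p,y\rangle-\omega(t),$$
with equality on $C'$. Hence all trajectories of $C'$ are minimizers, and $\ell(t,\cdot)$ is affine on $C'(t)$.

It remains to check that $C'$ is an analytic family. Choose definably a point $c(t)\in C'(t)$ and a decomposition $(\bar p',\bar p)=\beta+\nu$, where $\beta\in\partial\ell(t,c)$ and $\nu\in\mathcal N_{C(t)}(c)$. Then
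$$C'(t)=C(t)\cap\{c':\langle\nu,c'-c\rangle=0\}\cap\{c':\beta\in\partial\ell(t,c')\}.$$
By (H3), the last set, intersected with a large cube, is a definable family of polytopes. Their numbers of vertices are bounded. So, off a discrete set of times, they are given by linear inequalities with analytic coefficients.

In both cases, linear conditions in the variables of Lemma 4.1 translate into linear conditions in the original variables. □

**Proof of Theorem 4.1.** Pass to first-order form. Fix the endpoint data of the given optimal arc, and intersect the constraints with a cube containing the arc and its derivative. This gives an analytic family $C$ on $(0,T)$.

The trajectories with these endpoints that minimize $\int\ell$ form a nonempty set. It is compact in the uniform norm, by the Arzelà–Ascoli theorem and convexity. Choose $x$ in this set with the least $\int|x|^2dt$. Then $x$ is optimal for (P). By splicing, it has the same two-stage minimality on every subinterval.

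Put $\rho=3N+6$. First suppose that $x$ is a minimizer for the cost $|x|^2$ in an analytic family of dimension at most $d$. We claim that $x$ is analytic locally outside height $(d+1)\rho+1$. Apply Proposition 4.1.

- In case (i), which cannot occur for $d=0$, we use induction on $d$.
- In case (ii), $|x|^2$ is affine on $C'(t)$, so $C'(t)$ projects to the single point $x(t)$. Hence $x$ is locally definable, and so analytic off a discrete set.

Now suppose that $x$ has the two-stage minimality in a family of dimension at most $d$. Apply Proposition 4.1 to $\ell$. In case (i), the two-stage minimality passes to the smaller family. In case (ii), $x$ is a minimizer for $(C',|x|^2)$, and the claim applies. By induction, $x$ is analytic locally outside height $(d+2)\rho+1$.

Take $d=2N$ and add the points $0$ and $T$. The height is at most
$$(2N+2)(3N+6)+2\le6(N+2)^2 .\qquad\square$$

**Remark 4.1** Along the arc of Theorem 4.1, each constraint function is analytic outside $\Sigma$. So the boundary of every contact set is also countable and of finite height. If the optimal arc is unique, these conclusions apply to it.

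**Remark 4.2** "Countable" cannot be replaced by "finite", as Fuller's problem $x''\in[-1,1]$, $\ell=x^2$ shows [24]. For $C^\infty$ data, $x^{(k)}$ need not even be continuous outside a countable set. To see this, minimize $\int a(t)x'\,dt$ subject to $|x'|\le1$, where $a$ is smooth and changes sign in every neighbourhood of each point of a Cantor set.

## 5. DFIs with curved velocity sets and polyhedral DFIs

### 5.1 Curved velocity sets

We return to $x(t)\in\mathbb R^n$ and, as in [13], let the data depend on $(t,x,x^{(k)})$ only. Let $X(t)=\{x:\gamma_i(t,x)\le0\}$ be as in (H1), and let $\ell$ satisfy (H2). Of $F$ we assume only that its graph is subanalytic and that each $\operatorname{gph}F(\cdot,t)$ is closed and convex.

Let $x$ be a feasible arc with bounded $x^{(k)}$. Consider the Euler–Lagrange conditions
$$(-1)^{k-1}dx^{*(k-1)}=w\,dt+\sum_i\nabla_x\gamma_i(t,x)\,d\lambda_i,$$
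$$(w,x^*)\in\partial\ell(t,x,x^{(k)})+\mathcal N_{\operatorname{gph}F(\cdot,t)}(x,x^{(k)})\quad\text{a.e.} \tag{14}$$
Here the distributional derivative $x^{*(k-1)}$ has bounded variation, $w$ is bounded, and the measures $\lambda_i\ge0$ are carried by the contact sets. Boundedness of $w$ is automatic if $F$ is uniformly Lipschitz in $x$. For $\ell=0$ and absolutely continuous $\lambda_i$, (14) gives conditions (a), (b) of [13, Section 3].

**Theorem 5.1** *Let $x$ satisfy (14), and assume one of the following:*

*(1) $\ell(t,\cdot)$ is not affine on any segment along which $x$ varies;*

*(2) $\ell(t,x,\cdot)$ is strictly convex;*

*(3) $\ell$ does not depend on $x^{(k)}$, the boundaries of the sets $F(x,t)$ contain no segments, and the one-sided values of $(x^*,\dots,x^{*(k-1)})$ never vanish.*

*Then $x$ is analytic on $(0,T)$ outside a relatively closed set of height at most $2nk+4$.*

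**Proof.** Let $\Gamma(t)$ be the intersection of $\operatorname{gph}F(\cdot,t)$ with a large cube. Being locally definable, this family is Hausdorff continuous off a discrete set. The normal vectors in (14) are bounded by some $K$, so they are subgradients of $K\operatorname{dist}(\cdot,\Gamma(t))$. Add this function to $\ell$.

Pass to first-order form. Let $C$ be defined by the linking equations, the state constraints and a cube that contains the arc and its derivative well in its interior. Then $p_j=(-1)^{k-1-j}x^{*(k-1-j)}$, $0\le j<k$, gives an extremal pair.

Theorem 3.1 provides an analytic $\bar p$ locally outside height $1+(2nk+2)$. In case (3) we take $G=\mathbb R^N\setminus\{0\}$. Because of the linking equations, (5) forces $\bar p_{j+1}'=-\bar p_j$. It also shows that $(x,x^{(k)})$ maximizes
$$\langle\bar p_0',y\rangle+\langle\bar p_{k-1},v\rangle-\ell(t,y,v)\qquad\text{over } y\in X(t),\ v\in F(y,t).$$
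The maximizers lying in the open cube form a definable family of convex sets $\Delta(t)$.

In case (1), $\Delta(t)$ projects to the single point $x(t)$, so $x$ is locally definable.

In case (2), $v$ is determined by $y$ on $\Delta(t)$. The same is true in case (3) away from the zeros of $\bar p_{k-1}$. These zeros are isolated, because $\bar p\ne0$ and $\bar p_{j+1}'=-\bar p_j$. A single-valued map with a convex graph is affine, so $x^{(k)}=A(t)x+b(t)$ with definable $A$ and $b$.

In all three cases, $x$ is analytic off a further discrete set. □

The theorem covers the third-order linear problem of [13] when $BU$ is a strictly convex subanalytic body, $X(t)$ is as above, and the nonvanishing condition in (3) holds. It also covers the normal extremals of Fuller-type problems of every order, with any compact convex subanalytic control set, any cost $|x|^q$ with rational $q>1$, and any number of analytic convex state constraints.

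### 5.2 Polyhedral problems

Theorem 4.1 applies directly to
$$A(t)x-E(t)x^{(k)}\le d(t),\qquad x(t)\in X(t),$$
with analytic coefficients and $X(t)$ as in (H1). For $k=4$ and const$A,E,d$, this is the polyhedral problem of [13, Section 5.2]. The theorem also applies to Bellman's continuous linear program (see [9, 14]):
$$\text{maximize }\int_0^T\langle a(t),u(t)\rangle\,dt,\qquad B(t)u(t)\le c(t)+\int_0^tK(t,s)u(s)\,ds,\quad u(t)\ge0. \tag{15}$$

**Theorem 5.2** *Let $K(t,s)=K_1(t)K_2(s)$, as is the case for every polynomial kernel, and let $a,c,B,K_1,K_2$ be analytic on $[0,T]$. If (15) has a bounded optimal solution, then it has one that is analytic outside a closed countable set of finite height.*

**Proof.** Take as the state the pair $\big(\int_0^tu\,ds,\ \int_0^tK_2u\,ds\big)$, and apply Theorem 4.1 with $k=1$. □

Unlike the finiteness results of [15, 19], Theorem 5.2 allows the matrices to vary with time and the constraints to mix states and controls arbitrarily.
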